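# Optimal Sign Forcing for Random Neumann Fourier Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the maximum norm of an $L^2$-normalized random Fourier cosine sum can be made by prescribing the signs of its coefficients. The sum involves the $N$ modes which dominate spinodal decomposition on the unit interval, and its coefficients have the magnitudes of independent standard Gaussians. A list of $L$ sign patterns is fixed in advance, and the best one is selected once the magnitudes are known. We prove that the least achievable median of the norm ratio is
$$\sqrt{2\Big(1-\frac2\pi\Big)\log\frac{N}{1+\log L}}+O(1),$$
uniformly in $1\le L\le 2^N$. In particular, as $N\to\infty$ a single well-chosen pattern lowers the typical ratio by about forty percent, and no fixed pattern does better. We also solve the problem on cubes of any dimension, where the answer depends on a competition between the faces.

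## 1 Introduction

Maximum norms of random trigonometric sums have been studied since the work of Salem and Zygmund [13]. One of their applications concerns the Cahn–Hilliard equation
$$\partial_t u=-\Delta(\varepsilon^2\Delta u+u-u^3)$$
with Neumann boundary conditions. Its early dynamics is governed by a band $\Lambda$ of unstable modes. Wanner [16] showed that linear behavior lasts unexpectedly long because typical functions in this band have a small ratio between their maximum norm and their $L^2$-norm.

In order to see which functions have a small ratio, Blömker, Wacker, and Wanner [4] separated the signs of the coefficients from their magnitudes. They considered
$$g_s(x)=\sum_{k\in\Lambda}s_k\,|c_k|\,\sqrt2\cos(k\pi x),$$
where the $c_k$ are standard Gaussians and the signs $s_k$ are forced. They prescribed the number of positive signs, placed these at random, and plotted the norm ratio against that number. The plots have the shape of a tub. Unbalanced signs give steep walls, while all nearly balanced choices lead to the same flat bottom.

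Sign forcing is used in [4] to make the ratio large. The present paper asks the opposite question. *How far below the bottom of the tub can sign forcing push the ratio, and how much does one have to know about the magnitudes?* We measure this knowledge by fixing a list of $L$ patterns before the magnitudes are drawn, and selecting one of them afterwards. This amounts to receiving $\log_2L$ bits about the magnitudes.

Several extreme cases are classical. With $N=|\Lambda|$, random signs give a ratio of order $\sqrt{\log N}$ [13], and sharp constants go back to Halász [6]. If all magnitudes are equal, the Rudin–Shapiro signs give a bounded ratio [12], and a recent preprint of OpenAI [9] constructs ultraflat polynomials with coefficients $\pm1$. If the magnitudes vary but are completely known, Spencer's partial coloring method [15] leads to a bounded ratio. Related problems arise in multicarrier communications. There, choosing the best of several patterns is called selected mapping [2, 17], and sign selection is studied in [1, 14]. To our knowledge, the optimal ratio for Gaussian magnitudes has not been determined for a single pattern, or as a function of the list size.

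We will show that on the unit interval the least achievable median is
$$\sqrt{1-\frac2\pi}\cdot\sqrt{2\log\frac{N}{1+\log L}}+O(1)\qquad\text{for all }1\le L\le2^N .$$
Thus the factor $\sqrt{1-2/\pi}\approx0.603$ can be gained without any information. A further constant factor costs a power of $N$ bits, and a bounded ratio costs a number of bits proportional to $N$. Lists of uniformly random patterns do not achieve the factor $0.603$.

The mechanism is as follows. The signs can flatten the mean of $g_s$, but its fluctuation keeps the fraction $1-2/\pi$ of the variance. This fluctuation creates peaks, and the number of bits needed to remove them is roughly the number of peaks.

Section 2 states the results for the interval and proves the lower bounds. Section 3 shows that the peaks can be removed by a perturbation which is small in every coefficient. Section 4 turns this perturbation into a list of patterns and then treats higher dimensions.

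## 2 Lower Bounds for Forced Signs

### 2.1 Lists of Sign Patterns

Fix $\gamma\in(0,1)$. As in [4], let
$$\Lambda=\{k\in\mathbb N:\ \alpha^\ominus\le\varepsilon k\le\alpha^\oplus\}=\{k^\ominus,\dots,k^\oplus\},\qquad \alpha^{\oplus,\ominus}=\sqrt{\frac{1\pm\sqrt{1-\gamma}}{2\pi^2}},$$
and $e_k(x)=\sqrt2\cos(k\pi x)$. Then $N=|\Lambda|$ is of order $1/\varepsilon$, and we always assume that $\varepsilon$ is sufficiently small. The $c_k$ are independent standard Gaussians, and $f=\sum c_ke_k$. The magnitudes $w_k=|c_k|$ have mean $a$ and standard deviation $b$, where
$$a=\sqrt{2/\pi},\qquad b=\sqrt{1-2/\pi}.$$
Products of vectors are taken coordinatewise. The letter $C$ denotes constants which do not depend on $\varepsilon$, $L$, or the patterns.

**Definition 1.** For a pattern $s\in\{\pm1\}^\Lambda$ let $g_s=\sum s_kw_ke_k$ and $P_s=\sum s_ke_k$. For a list $\mathcal S$ of patterns let
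$$R(\mathcal S)=\min_{s\in\mathcal S}\frac{\|g_s\|_{L^\infty(0,1)}}{\|g_s\|_{L^2(0,1)}} .$$
For an integer $1\le L\le2^N$, let $\rho(L)$ be the least median of $R(\mathcal S)$ among all deterministic lists of at most $L$ patterns, and set
$$B=1+\log L,\qquad T=\sqrt{2\log(N/B)} .$$

Our bounds involve the two flatness constants
$$\kappa_\varepsilon=\min_s\frac{\|P_s\|_{L^\infty}}{\sqrt N},\qquad \kappa_*=\max\{1,\sqrt2(1-\pi\varrho)\},\quad\text{where }\varrho=\frac{\alpha^\oplus-\alpha^\ominus}{\alpha^\oplus+\alpha^\ominus}.$$
Rudin [12] proved that for every $N$ some polynomial with $N$ consecutive coefficients $\pm1$ has modulus at most $5\sqrt N$ on the unit circle. Hence $\kappa_\varepsilon\le5\sqrt2$.

**Theorem 2.** *There are constants $C$ and $T_0$, depending only on $\gamma$, such that the following holds whenever $T\ge T_0$.*

*(a) Every deterministic list of at most $L$ patterns satisfies*
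$$\mathbb P\Big(R(\mathcal S)\ge bT+a\kappa_*-C\frac{\log T}{T}\Big)\ge1-\frac CT .$$

*(b) Some deterministic list of at most $L$ patterns satisfies*
$$\mathbb P\Big(R(\mathcal S)\le bT+a\kappa_\varepsilon+C\frac{\log T}{T}\Big)\ge1-\frac CT .$$

We first record the consequences for $\rho(L)$. The second part below, and nothing else in this paper, relies on the preprint [9]. It shows that the constant $5$ in Rudin's theorem can be replaced by $1+o(1)$ as $N\to\infty$.

**Corollary 3.** *We have $|\rho(L)-bT|\le C$ for all $1\le L\le2^N$. If $B/N\to0$, then by [9] also*
$$a\kappa_*-o(1)\le\rho(L)-bT\le\frac2{\sqrt\pi}+o(1),$$
*and $a\kappa_*\to2/\sqrt\pi$ as $\gamma\to1$.*

*Proof.* Enlarge $T_0$ so that $C/T_0<1/2$. For $T\ge T_0$ the first claim follows from the theorem. For $T<T_0$ the lower bound is trivial. The upper bound follows by passing to the largest $L'\le L$ with $T(L')\ge T_0$, since $T^2$ changes by a bounded amount between consecutive list sizes. Finally, [9] gives $\kappa_\varepsilon\le\sqrt2+o(1)$, and $\varrho\to0$ as $\gamma\to1$. ∎

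The factor $b$ is lost if the patterns are chosen uniformly at random.

**Proposition 4.** *Let $T\ge T_0$. Suppose that $\mathcal S$ consists of $L$ random patterns, each uniformly distributed and independent of the $c_k$. Then $R(\mathcal S)\ge T-C\log T/T$ with probability at least $1-C/T$.*

**Remark 5.** For $L=1$, the proof of Theorem 2(b) uses a minimizer of $\|P_s\|_{L^\infty}$. If this pattern has $m$ positive signs, then $|2m-N|=|P_s(0)|/\sqrt2\le5\sqrt N$. It therefore belongs to the middle of the tub in [4]. The bottom observed there describes typical arrangements of the $m$ signs, and the best arrangements lie well below it.

### 2.2 Peaks Which Cannot Be Avoided

All proofs start from the decomposition
$$g_s=aP_s+\sum_{k\in\Lambda}\xi_ke_k,\qquad \xi_k=s_k(w_k-a).\tag{1}$$
The $\xi_k$ are independent and centered, and
$$\log\mathbb Ee^{r\xi_k}=\tfrac12b^2r^2+O(|r|^3)\ \text{ for }|r|\le1,\qquad \log\mathbb Ee^{r\xi_k}\le\tfrac12r^2\ \text{ for }r\in\mathbb R.\tag{2}$$
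The second bound is Gaussian concentration for a $1$-Lipschitz function [5]. By Chebyshev's inequality, outside an event of probability $CN^{-1/2}$ we have
$$\big|\|w\|_2/\sqrt N-1\big|\le N^{-1/4}\qquad\text{and}\qquad\sum w_k^4\le4N.\tag{3}$$
Since $\|g_s\|_{L^2}=\|w\|_2$ for every $s$, and $T^2\le C\log N$, we may replace the denominator of $R(\mathcal S)$ by $\sqrt N$. Note also that $N$ is large whenever $T$ is. Finally, summing a geometric series gives
$$\Big|\sum e_k(x)^2-N\Big|\le\frac1{2\operatorname{dist}(x,\{0,1\})}.\tag{4}$$

The first lemma shows that a large expected excess over a level makes it very unlikely to stay below that level.

**Lemma 6.** *Let $\Gamma$ be a subset of the closed domain, equipped with a finite measure, such that $\|\sum z_ke_k\|^2_{L^2(\Gamma)}\le M\|z\|_2^2$ for all $z$. Let $g$ be either $f$ or $g_s$. Then for $r>0$,*
$$\mathbb P(\|g\|_{L^\infty}\le r)\le2\exp\Big(-\frac1{2M}\int_\Gamma\mathbb E(|g|-r)_+^2\Big).$$

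*Proof.* The quantity $\Phi=\|(|g|-r)_+\|_{L^2(\Gamma)}$ is a $\sqrt M$-Lipschitz function of $(c_k)$. The Gaussian Poincaré and concentration inequalities [5] give $(\mathbb E\Phi)^2\ge\mathbb E\Phi^2-M$ and $\mathbb P(\Phi=0)\le\exp(-(\mathbb E\Phi)^2/2M)$. ∎

The next lemma is a standard moderate deviation bound of Cramér type.

**Lemma 7.** *Let $\phi\in\mathbb R^\Lambda$ satisfy $|\phi_k|\le H$ and $\|\phi\|_2^2\ge N/2$. Then for large $N$ and $1\le z\le N^{1/8}$,*
$$\mathbb P\big(\langle\xi,\phi\rangle\ge zb\|\phi\|_2\big)\ge C^{-1}z^{-1}e^{-z^2/2},$$
*where $C$ depends only on $H$.*

*Proof.* Let $S=\langle\xi,\phi\rangle/(b\|\phi\|_2)$. By (2), $K=\log\mathbb Ee^{zS}=z^2/2+O(z^3/\sqrt N)$. Under the measure with density $e^{zS-K}$, the summands of $S$ remain independent. Their sum has mean $z+O(z^2/\sqrt N)$, variance $1+O(z/\sqrt N)$, and Lyapunov ratio $O(N^{-1/2})$. By the Berry–Esseen theorem, this measure gives mass at least $(Cz)^{-1}$ to $\{z\le S\le z+1/z\}$. On this event the density is at most $e^{z^2+1-K}$. ∎

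The second term in Theorem 2(a) comes from the fact that $P_s$ cannot be arbitrarily flat.

**Lemma 8.** *For every pattern $s$ and $T\ge4$, the function $p=|P_s|/\sqrt N$ satisfies*
$$\|(p-\kappa_*+1/T)_+\|^2_{L^2(0,1)}\ge C^{-1}T^{-3}.$$

*Proof.* If $\kappa_*=1$, this follows from $\|p\|_{L^2}=1$ and the triangle inequality. Otherwise we work on $\mathbb R/2\mathbb Z$ with normalized measure. Write $p=\sqrt2|\operatorname{Re}Z|$ with $Z(x)=N^{-1/2}\sum s_ke^{ik\pi x}$, and let $\bar k=(k^\ominus+k^\oplus)/2$. Since $|k-\bar k|\le\varrho\bar k$ on $\Lambda$, the function
$$E(x)=\int_0^{1/\bar k}\big|\partial_h\big(e^{-i\pi\bar kh}Z(x+h)\big)\big|\,dh$$
satisfies $\|E\|_{L^2}\le\pi\varrho$, by the Parseval and Minkowski relations.

Let $J=\lceil T\rceil$ and $h_j=j/(J\bar k)$ for $0\le j<J$. Then $|Z(x+h_j)-e^{i\pi j/J}Z(x)|\le E(x)$, and therefore
$$\max_jp(x+h_j)\ge\sqrt2\,\big(|Z(x)|\cos(\pi/2J)-E(x)\big).$$
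As $\|Z\|_{L^2}=1$, the left-hand side has $L^2$-norm at least $\kappa_*-1/(2T)$. On the other hand, this norm is at most $\kappa_*-1/T+\sqrt J\,\|(p-\kappa_*+1/T)_+\|_{L^2}$. ∎

### 2.3 Proof of the Lower Bounds

*Proof of Theorem 2(a).* Fix a pattern $s$, and put
$$z=bT-\frac{5\log T}{T},\qquad r=z+a\Big(\kappa_*-\frac1T\Big),\qquad\psi=a\Big(p-\kappa_*+\frac1T\Big)_+ .$$
Suppose first that $x$ has distance at least $T^2/N$ from the endpoints. By (4) and Lemma 7, the random sum in (1) has the sign of $P_s(x)$ and modulus at least $z\sqrt N$ with probability at least
$$C^{-1}T^{-1}e^{-z^2/2b^2}\ge C^{-1}T^4B/N=:\pi_0 .$$
Hence $\mathbb E(|g_s(x)|/\sqrt N-r)_+^2\ge\pi_0\psi(x)^2$. At the remaining points, Jensen's inequality bounds this expectation below by $(\psi-z)_+^2\ge\psi^2/2-z^2$. Using $\pi_0\le1$ and Lemma 8, we obtain
$$\int_0^1\mathbb E(|g_s|-r\sqrt N)_+^2\,dx\ge N\pi_0\Big(\frac12\|\psi\|_{L^2}^2-\frac{2z^2T^2}N\Big)\ge C^{-1}TB .$$
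Lemma 6 with $M=1$ and a union bound now show that
$$\mathbb P\Big(\min_{s\in\mathcal S}\|g_s\|_{L^\infty}\le r\sqrt N\Big)\le2e^{B-TB/C}\le1/T .$$
Together with (3), this proves the claim. ∎

*Proof of Proposition 4.* For a uniform pattern, $g_s$ has the law of $f$. Let $z=T-5\log T/T$ and $r=z-1/T$. By (4) and the Gaussian tail bound, $\mathbb P(|f(x)|\ge z\sqrt N)\ge C^{-1}T^4B/N$ for $x\in[1/4,3/4]$. Thus $\int_0^1\mathbb E(|f|-r\sqrt N)_+^2\,dx\ge C^{-1}T^2B$, and we conclude as before. ∎

## 3 Removing the Peaks

### 3.1 A Small Correction of the Coefficients

The upper bound uses very little about cosines, so we work in a general setting. Let $H\ge1$, and let $X$ be a finite family of at least $N$ vectors in $\mathbb R^\Lambda$ which is closed under negation. Assume that for all $\phi\in X$,
$$|\phi_k|\le H,\qquad\|\phi\|_2^2\le\sigma_\phi^2N,\qquad1\le\sigma_\phi\le H.\tag{5}$$
Write $\|z\|_X=\max_{\phi\in X}\langle z,\phi\rangle$, and let $V$ be the convex hull of $X$. Consider a level $t$ with
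$$t_0\le t\le H\sqrt{\log N},\qquad\text{and set}\qquad p_\phi=\exp\Big(-\frac{t^2}{2b^2\sigma_\phi^2}\Big).\tag{6}$$
Here $t_0$ is sufficiently large, and it depends only on $H$, as do all constants in this section. The sum of the $p_\phi$ estimates the number of peaks above $t\sqrt N$. We fix an arbitrary pattern $s^0$ and let $\xi=s^0(w-a)$.

**Proposition 9.** *Assume (5), (6), and $\max\{1,\sum p_\phi\}\le q\le Nt^{-200}$. Let $\eta=C_1t^{-80}$ for a suitable constant $C_1$. With probability at least $1-C/t$ there is a vector $u$, supported on $\{k:w_k\ge1\}$, such that*
$$\|u\|_\infty\le\eta,\qquad\|u\|_2^2\le Cqt^2,\qquad\|\xi-u\|_X\le\Big(t+C\frac{\log t}t\Big)\sqrt N .$$

The first bound and the support condition will ensure that the correction can be produced by changing signs. The second bound will control the length of the list.

We prove the dual statement by Maurey's empirical method [10]. Its use on several scales is borrowed from work on subsampled Fourier matrices [7, 11]. To retain the sharp constant, we add a Poisson sample on the finest scale.

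### 3.2 Two Auxiliary Estimates

Let $\delta=t^{-80}$ and $\chi_k=\mathbf 1_{\{w_k\ge1\}}/\mathbb P(w_k\ge1)$, so that $\mathbb E\chi_k=1$ and $\chi_k\le4$. For a small absolute constant $\theta\in(0,1]$ define
$$\Psi(r)=\frac{1+\delta}2\,b^2\sum_k\chi_kr_k^2+\sum_kr_k^2\,\mathbf 1_{\{|r_k|>\theta\delta\}} .$$

**Lemma 10.** *Let $(r^i)$ be a countable family of deterministic vectors, let $\sum_ie^{-\ell_i}\le1$, and let $n\ge1$. With probability at least $1-1/n$,*
$$\langle\xi,r^i\rangle\le\Psi(r^i)+\ell_i+\log n\qquad\text{for all }i.$$

*Proof.* By Markov's inequality it suffices to show $\mathbb Ee^{\langle\xi,r\rangle-\Psi(r)}\le1$. This expectation factors over $k$. If $|r_k|\le\theta\delta$, Taylor expansion shows that the factor is $1-\delta b^2r_k^2/2+O(|r_k|^3)$, which is at most $1$ for small $\theta$. If $|r_k|>\theta\delta$, the factor is at most $1$ by the second bound in (2). ∎

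The second sum in $\Psi$ will be estimated using the elementary implication
$$|r|\le\theta\delta/2+z,\quad z\ge0\qquad\Longrightarrow\qquad r^2\mathbf 1_{\{|r|>\theta\delta\}}\le4z^2.\tag{7}$$

**Lemma 11.** *Let $\lambda>0$ with $N\lambda^2\ge e$. There is a deterministic map $\pi_\lambda:V\to\mathbb R^\Lambda$ with at most $e^{h(\lambda)}$ values, where $h(\lambda)=C\lambda^{-2}\log^2(|X|\lambda^2)$, with the following property. For each $v\in V$ there is a nonnegative vector $z^\lambda$ with $\|z^\lambda\|_2\le1$ such that*
$$|\pi_\lambda(v)_k-v_k|\le3\min\{|v_k|,\lambda\}+z_k^\lambda,\qquad\text{and}\qquad|\pi_\lambda(v)_k|\le z_k^\lambda\ \text{ if }|v_k|\le\lambda .$$
*For $\lambda\ge H$ we may take $\pi_\lambda=0$.*

*Proof.* The case $\lambda\ge H$ is clear. Otherwise write $v=\sum\nu_\phi\phi$ with a probability vector $\nu$. Let $\bar v$ be the average of $n=\lceil4H^2\lambda^{-2}\log(N\lambda^2)\rceil$ independent samples from $\nu$, and put $z_k^\lambda=(|\bar v_k-v_k|-\lambda)_+$. Hoeffding's inequality gives
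$$\mathbb E\|z^\lambda\|_2^2\le N\int_0^\infty4r\,e^{-n(\lambda^2+r^2)/2H^2}\,dr=\frac{4H^2N}n\,e^{-n\lambda^2/2H^2}\le1 .$$
Fix a sample with $\|z^\lambda\|_2\le1$, and set $\pi_\lambda(v)_k=\operatorname{sgn}(\bar v_k)(|\bar v_k|-2\lambda)_+$. Both inequalities follow from $|\bar v_k-v_k|\le\lambda+z_k^\lambda$. The number of possible averages is at most $\binom{|X|+n}{n}\le(e+e|X|/n)^n\le e^{h(\lambda)}$. ∎

### 3.3 Proof of Proposition 9

Define
$$\beta=\frac{qt}{b^2\sqrt N},\qquad\tau=\frac{\theta\delta}{18\beta},\qquad Q(v)=\sum_{k:\,w_k\ge1}\min\Big\{\frac{v_k^2}\tau,|v_k|\Big\}.$$
Since $\sigma_\phi\ge1$, we have $q\ge|X|e^{-t^2/2b^2}$. Together with $N\le|X|$, $\tau\le\sqrt N/q$, and $q\le Nt^{-200}$, this gives
$$N\tau^2\ge e,\qquad\log(|X|\tau^2)\le Ct^2,\qquad\frac{t^4}{\delta\tau}+\frac{N\beta^3}{\delta^2q^2}+\beta\le\frac{Ct^{165}q}{\sqrt N}\le\frac{C\sqrt N}t.\tag{8}$$
We claim that with probability at least $1-C/t$,
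$$\langle\xi,v\rangle\le\Big(t+C\frac{\log t}t\Big)\sqrt N+C\delta\,Q(v)\qquad\text{for all }v\in V.\tag{9}$$
To prove this we use the decomposition
$$v=\big(v-\pi_\tau(v)\big)+\sum_\lambda\big(\pi_\lambda(v)-\pi_{2\lambda}(v)\big),$$
where $\lambda$ runs through the at most $C\log N$ numbers $2^i\tau<H$ with $i\ge0$.

*Step 1: The coarse scales.* Let $\beta_\lambda=\theta\delta/(18\lambda)$ and $r=\beta_\lambda(\pi_\lambda(v)-\pi_{2\lambda}(v))$. By Lemma 11,
$$|r_k|\le\tfrac12\theta\delta\,\mathbf 1_{\{|v_k|>\lambda\}}+\beta_\lambda(z_k^\lambda+z_k^{2\lambda}).$$
Hence (7) gives $\Psi(r)\le C\delta^2\sum_k\chi_k\mathbf 1_{\{|v_k|>\lambda\}}+C\beta_\lambda^2$. As $v$ varies, $r$ takes at most $e^{h(\lambda)+h(2\lambda)}$ values. Apply Lemma 10 with $n=N$ and divide by $\beta_\lambda$. With probability at least $1-1/N$, for all $v\in V$,
$$\langle\xi,\pi_\lambda(v)-\pi_{2\lambda}(v)\rangle\le C\delta\lambda\sum_k\chi_k\mathbf 1_{\{|v_k|>\lambda\}}+\frac C\delta\Big(\frac{\log^2(|X|\lambda^2)}\lambda+\lambda\log N\Big).$$
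We now sum over $\lambda$. The first terms add up to at most $C\delta\sum_k\chi_k|v_k|\mathbf 1_{\{|v_k|>\tau\}}\le C\delta Q(v)$. By (6) and (8), the others add up to at most
$$\frac{Ct^4}{\delta\tau}+\frac{C\log N}\delta\le\frac{C\sqrt N}t .$$

*Step 2: The finest scale.* For $m\in\mathbb N_0^X$ define
$$\hat v(m)=\sum_\phi\frac{m_\phi\,\phi}{q\sigma_\phi^2},\qquad\ell(m)=\sum_\phi\Big(m_\phi\log\frac1{p_\phi}+\log\frac1{1-p_\phi}\Big).$$
Then $\sum_me^{-\ell(m)}=1$. By Lemma 10, with probability at least $1-1/t$, all vectors $r=\beta(\hat v(m)-\pi_\tau(v))$ satisfy
$$\langle\xi,r\rangle\le\Psi(r)+\ell(m)+h(\tau)+\log t.\tag{10}$$
Hoeffding's inequality also gives
$$\sum_k\chi_k\phi_k^2\le(1+\delta)\sigma_\phi^2N\qquad\text{for all }\phi\in X,\tag{11}$$
except with probability $|X|e^{-\delta^2N/C}$. This is at most $1/t$, because $|X|\le qe^{t^2/2b^2}\le N^C$.

Fix $w$ such that (10) and (11) hold, and fix $v=\sum\nu_\phi\phi\in V$. Let the $m_\phi$ be independent Poisson variables with means $q\sigma_\phi^2\nu_\phi$, and write $\mathbb E'$ for expectation over them. Then $\mathbb E'\hat v=v$, and since $p_\phi\le1/2$,
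$$\mathbb E'\ell(m)\le\frac{qt^2}{2b^2}+2q .$$
Put $\zeta=\beta(\hat v-v)$. For $j\ge2$, the $j$-th cumulant of $\hat v_k$ is $\sum_\phi\nu_\phi\phi_k^j(q\sigma_\phi^2)^{1-j}$. Using (11) and $q\ge1$, we find
$$\sum_k\chi_k\,\mathbb E'\zeta_k^2\le\frac{(1+\delta)\beta^2N}q,\qquad\mathbb E'\zeta_k^4\le\frac{C\beta^4}{q^2}.$$
We have $r=\beta(v-\pi_\tau(v))+\zeta$, where $\zeta$ is centered. Since $3\beta\tau=\theta\delta/6$ and $|\zeta_k|\le\theta\delta/3+3\zeta_k^2/(\theta\delta)$, Lemma 11 shows
$$|r_k|\le\frac{\theta\delta}2+\beta z_k^\tau+\frac{3\zeta_k^2}{\theta\delta}.$$
Lemma 11 and (7) therefore yield
$$\mathbb E'\Psi(r)\le\frac{(1+\delta)^2b^2\beta^2N}{2q}+C\beta^2\sum_k\chi_k\min\{v_k^2,\tau^2\}+C\beta^2+\frac{CN\beta^4}{\delta^2q^2}.$$

Now average (10) and divide by $\beta$. The two leading terms are
$$\frac{(1+\delta)^2b^2\beta N}{2q}=(1+\delta)^2\,\frac{t\sqrt N}2\qquad\text{and}\qquad\frac{qt^2}{2b^2\beta}=\frac{t\sqrt N}2 .$$
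The term containing $v$ is at most $C\beta\tau Q(v)\le C\delta Q(v)$. Moreover, $(2q+\log t)/\beta\le C\sqrt N\log t/t$ and $h(\tau)/\beta\le Ct^4/(\delta\tau)$. In view of (8), the vector $v-\pi_\tau(v)$ thus obeys the bound in (9). Adding Step 1 proves (9).

*Step 3: Duality.* Write (9) as $\langle\xi,v\rangle\le A+\frac\eta2Q(v)$, which defines $A$ and $\eta=C_1t^{-80}$. For real $v$ one has
$$\frac\eta2\min\Big\{\frac{v^2}\tau,|v|\Big\}\le\max_{|u|\le\eta}\Big(uv-\frac{\tau u^2}{2\eta}\Big),$$
as one sees by taking $u=\eta v/\tau$ or $u=\eta\operatorname{sgn}v$. Let $U$ be the set of vectors supported on $\{k:w_k\ge1\}$ with $\|u\|_\infty\le\eta$. Then
$$\max_{v\in V}\min_{u\in U}\Big(\langle\xi-u,v\rangle+\frac\tau{2\eta}\|u\|_2^2\Big)\le A .$$
Both sets are compact and convex, and the expression is linear in $v$ and convex in $u$. The minimax theorem provides $u\in U$ with $\|\xi-u\|_X+\tau\|u\|_2^2/(2\eta)\le A$. In particular, $\|u\|_2^2\le2\eta A/\tau\le C\beta A\le Cqt^2$. ∎

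## 4 Construction of Optimal Lists

### 4.1 From Fractional Signs to Signs

For $y\in[-1,1]^\Lambda$, let $\mu_y$ be the product measure on patterns with mean $y$. We need to know that a random rounding of $y$ is accurate with a probability which is not too small. The argument is the entropy form of the partial coloring method of Beck [3] and Spencer [15], applied in successive rounds in the spirit of [8].

**Lemma 12.** *Let $X$ be a family of at least $N$ vectors with entries bounded by $H$, closed under negation. Suppose that $\sum w_k^4\le4N$, that $1\le q\le N/64$, and that $1-|y_k|\le\eta\le1$ for all $k$. Then with $\mu_y$-probability at least $N^{-C}e^{-8q}$,*
$$\|(s-y)w\|_X\le C\eta^{1/40}\sqrt{N\log(|X|/q)}+CN^{1/4}.$$

*Proof.* Let $s',s''$ be independent uniform patterns, and let $\omega=(s'-s'')/2$. We first show that for every vector $z$ and $0<h\le|X|/2$,
$$\mathbb P\Big(\|\omega z\|_X\le C\|z\|_2\sqrt{\log(|X|/h)}\Big)\ge e^{-h}.\tag{12}$$
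For $z\ne0$ and a large parameter $\lambda$, let $I_\phi$ be the integer nearest to $\langle s'z,\phi\rangle/(\lambda H\|z\|_2)$. Hoeffding's inequality gives $\mathbb P(|I_\phi|\ge i)\le2e^{-\lambda^2i^2/8}$ for $i\ge1$. Hence $I_\phi$ has entropy at most $Ce^{-\lambda^2/16}$. For $\lambda^2=C\log(|X|/h)$ with $C$ large, the vector $(I_\phi)$ has entropy at most $h$. By Jensen's inequality, $s'$ and $s''$ produce the same vector with probability at least $e^{-h}$. In that case $\|\omega z\|_X\le\lambda H\|z\|_2/2$, which proves (12).

Now take independent copies $\omega^i$ of $\omega$, and define
$$y^{(0)}=y,\qquad y^{(i+1)}=y^{(i)}+\Delta^i\omega^i,\qquad\Delta_k^i=1-|y_k^{(i)}| .$$
The coordinates are independent martingales in $[-1,1]$. In each round, a coordinate with $\Delta_k^i>0$ is absorbed at $\pm1$ with probability at least $1/4$. The limit therefore has law $\mu_y$. Note also that $\Delta_k^i\le\min\{1,2^i\eta\}\le(2^i\eta)^{1/40}$.

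Let $m_i=(7/8)^iN$ and $h_i=(7/8)^iq\le m_i/64$. Call round $i$ successful if the event in (12) occurs for $z=\Delta^iw$ and $h=h_i$, and at most $m_{i+1}$ coordinates remain unabsorbed. Suppose that $m_i\ge64$ and that all earlier rounds were successful. By (12) and Hoeffding's inequality, the conditional probability of success is at least
$$e^{-h_i}-e^{-m_i/32}\ge\tfrac12e^{-h_i}.$$
Hence all of the at most $C\log N$ rounds with $m_i\ge64$ succeed with probability at least $N^{-C}e^{-8q}$.

On this event, the Cauchy–Schwarz inequality gives
$$\|\Delta^iw\|_2\le(2^i\eta)^{1/40}(4m_iN)^{1/4}\le\sqrt2\,(0.99)^i\,\eta^{1/40}\sqrt N .$$
Summing the bounds from (12) yields the first term of the claim. Afterwards fewer than $64$ coordinates can still move. Since $|w_k|\le(4N)^{1/4}$, they contribute at most $CN^{1/4}$. ∎

### 4.2 The Upper Bound

We can now prove a general statement on balancing vectors with limited information about their weights.

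**Theorem 13.** *Assume (5) and (6). Let $L\ge1$ be an integer such that $B=1+\log L\le N$ and $\sum p_\phi\le Bt^{-201}$. For every pattern $s^0$ there is a deterministic list $\mathcal S$ of at most $L$ patterns such that, with probability at least $1-C/t$,*
$$\min_{s\in\mathcal S}\|sw\|_X\le a\|s^0\|_X+\Big(t+C\frac{\log t}t\Big)\sqrt N.\tag{13}$$

*Proof.* Suppose first that $B<t^{200}$, so that $\sum p_\phi\le1/t$. We take $\mathcal S=\{s^0\}$. By (2), the exponential Markov inequality with parameter $t/(b^2\sigma_\phi^2\sqrt N)$ gives
$$\mathbb P\big(\langle\xi,\phi\rangle>t\sqrt N\big)\le p_\phi\,e^{Ct^3/\sqrt N}\le Cp_\phi .$$
A union bound proves (13).

Now let $B\ge t^{200}$, and put $q=Bt^{-200}$. Fix $w$ for which (3) and the conclusion of Proposition 9 hold. Define
$$\bar y=(1-\eta)s^0,\qquad y_k=(1-\eta)(s_k^0-u_k/w_k).$$
Since $w_k\ge1$ on the support of $u$, we have
$$1-2\eta\le|y_k|\le1,\qquad\|y-\bar y\|_2^2\le Cqt^2,\qquad yw=(1-\eta)(as^0+\xi-u).$$
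Apply Lemma 12 with $2\eta$ in place of $\eta$. Because $\eta^{1/40}\le Ct^{-2}$ and $\log(|X|/q)\le Ct^2$, the rounding error is at most $C\sqrt N/t$. Thus the set $\mathcal A_w$ of patterns which obey the bound in (13) satisfies $\mu_y(\mathcal A_w)\ge N^{-C}e^{-8q}$.

The measure $\mu_y$ depends on $w$, but $\mu_{\bar y}$ does not. The two are compared by
$$\int\Big(\frac{d\mu_y}{d\mu_{\bar y}}\Big)^2d\mu_{\bar y}=\prod_k\Big(1+\frac{(y_k-\bar y_k)^2}{1-\bar y_k^2}\Big)\le\exp\Big(\frac{\|y-\bar y\|_2^2}\eta\Big)\le e^{Cqt^{82}}.$$
We also have $\log N\le\log|X|\le\log q+Ct^2\le Cqt^2$. The Cauchy–Schwarz inequality therefore gives
$$\mu_{\bar y}(\mathcal A_w)\ge\mu_y(\mathcal A_w)^2\,e^{-Cqt^{82}}\ge e^{-Cqt^{82}}.$$

Finally, draw $L=e^{qt^{200}-1}$ independent patterns from $\mu_{\bar y}$, independently of $w$. For each $w$ as above, they all miss $\mathcal A_w$ with probability at most $\exp(-Le^{-Cqt^{82}})\le1/t$. By Fubini's theorem, some realization of the list has the required property. ∎

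*Proof of Theorem 2(b).* Let $t=bT+203\log T/T$. Take an equidistant grid in $[0,1]$ with $\lceil t/\varepsilon\rceil$ steps, and let $X$ consist of the vectors $\pm(e_k(x))_{k\in\Lambda}$ for all grid points $x$.

The even periodic extension of $F=\sum z_ke_k$ has zero derivative at a maximum of $|F|$. Bernstein's inequality gives $\|F''\|_{L^\infty}\le C\varepsilon^{-2}\|F\|_{L^\infty}$. Hence
$$\|z\|_X\le\|F\|_{L^\infty}\le(1+Ct^{-2})\|z\|_X.\tag{14}$$
By (4) we may take $\sigma_\phi^2=1+Ct^{-2}$ at grid points whose distance from the endpoints exceeds $\varepsilon t^2$. At the remaining $O(t^3)$ points we take $\sigma_\phi^2=2$. Then (5) and (6) hold with $H=2$, and for large $T$,
$$\sum p_\phi\le CtNe^{-t^2/2b^2}+Ct^3e^{-t^2/4b^2}\le Bt^{-201}.$$
Apply Theorem 13 to a minimizer $s^0$ of $\|P_s\|_{L^\infty}$. The claim follows from (3) and (14). ∎

### 4.3 Extension to Higher Dimensions

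On the cube $[0,1]^d$ we consider
$$\Lambda=\{k\in\mathbb N^d:\ \alpha^\ominus\le\varepsilon|k|\le\alpha^\oplus\},\qquad e_k(x)=2^{d/2}\prod_{i=1}^d\cos(k_i\pi x_i).$$
Now $N=|\Lambda|$ is of order $\varepsilon^{-d}$, and $R(\mathcal S)$, $\rho(L)$, and $B$ are defined as before. A face of codimension $j$ offers fewer locations for a peak, but the variance on it is larger by the factor $2^j$. This leads to the quantity
$$T_d=\max_{0\le j<d}\sqrt{2^{j+1}\log_+\frac{N^{1-j/d}}B}.$$

**Theorem 14.** *There are constants $C$ and $T_0$, depending only on $\gamma$ and $d$, with the following property. Let $1\le L\le2^N$ and $T_d\ge T_0$. Then every deterministic list of at most $L$ patterns satisfies $R(\mathcal S)\ge bT_d-C\log T_d/T_d$, and some such list satisfies $R(\mathcal S)\le bT_d+C$. Each statement holds with probability at least $1-C/T_d$. Consequently,*
$$|\rho(L)-bT_d|\le C\qquad\text{for all }1\le L\le2^N .$$

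*Proof.* Write $T=T_d$. Let $I\subset\{1,\dots,d\}$, and suppose that all $x_i$ with $i\notin I$ have distance at least $D$ from $\{0,1\}$. Then
$$\sum_ke_k(x)^2=\sum_k\prod_{i\in I}(1+\cos2\pi k_ix_i)+O(N\varepsilon/D).\tag{15}$$
To see this, expand $\prod_{i\notin I}(1+\cos2\pi k_ix_i)$. In each nonconstant term, sum first over an index $k_i$ with $i\notin I$ which appears in that term. This index runs through an interval of integers, so the sum is $O(1/D)$. There are $O(\varepsilon^{1-d})$ choices for the other indices.

For the lower bound, let $j$ attain the maximum in $T$, and let $\Gamma=\{0\}^j\times[0,1]^{d-j}$ with its surface measure. At most $C\varepsilon^{-j}$ modes have the same restriction to $\Gamma$, and distinct restrictions are orthogonal. Thus Lemma 6 applies with $M=CN^{j/d}$. Put
$$z=bT-2^{d+2}\frac{\log T}T,\qquad r=z-\frac1T .$$
On $\{0\}^j\times[1/4,3/4]^{d-j}$, the sum in (15) equals $2^jN(1+O(\varepsilon))$. At each such point, Lemma 7 and (1) give
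$$\mathbb P\big(|g_s(x)|\ge z\sqrt N\big)\ge C^{-1}T^{-1}e^{-z^2/(2^{j+1}b^2)}\ge C^{-1}T^3BN^{j/d-1}.$$
Hence $M^{-1}\int_\Gamma\mathbb E(|g_s|-r\sqrt N)_+^2\ge C^{-1}TB$. Lemma 6 and a union bound complete the proof of the lower bound.

For the upper bound, define $X$ from the product grid with $\lceil t/\varepsilon\rceil$ steps in each direction. The estimate (14) holds for the same reason as before. First take a large fixed $t$, so that $N\le|X|\le CN$. Lemma 12 with $y=0$, $w_k=1$, $\eta=1$, and $q=N/64$ then provides a pattern with $\|P_{s^0}\|_{L^\infty}\le C\sqrt N$. This step is Spencer's theorem.

Now take $t=bT+2^d(3d+202)\log T/T$ and $H=2^d$. For $0\le j\le d$, at most $Ct^{3d}N^{1-j/d}$ grid points have exactly $j$ coordinates within $\varepsilon t^2$ of $\{0,1\}$. At these points (15) allows us to choose $\sigma_\phi^2=2^j(1+Ct^{-2})$. Since $N^{1-j/d}\le B\exp(T^2/2^{j+1})$ for all $0\le j\le d$, we obtain
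$$\sum p_\phi\le Ct^{3d}\sum_{j=0}^dN^{1-j/d}e^{-t^2/(2^{j+1}b^2)}\le Ct^{3d}BT^{-3d-202}\le Bt^{-201}.$$
Theorem 13 gives the required list. The statement on $\rho(L)$ follows as in Corollary 3. ∎

For example, let $d=3$ and let $B$ be of order $\varepsilon^{-\vartheta}$ with $0\le\vartheta<3$. Then, as $\varepsilon\to0$,
$$\rho(L)^2\sim\Big(1-\frac2\pi\Big)\max\{8-4\vartheta,\ 6-2\vartheta\}\,\log\varepsilon^{-1}.$$
For $\vartheta<1$ the obstruction to flatness lies on the faces of the cube, and for $\vartheta>1$ it lies in the interior.

We close with the limitations of these results. The long lists are obtained by a probabilistic argument, and we give no efficient way to search them. The constants have not been optimized, so the estimates give no numerical predictions for the values of $\varepsilon$ simulated in [4]. Finally, Corollary 3 identifies the second term of $\rho(L)$ only in the limit $\gamma\to1$. For fixed $\gamma$, its exact value remains open.
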